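\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}[fact]{Definition}
\newtheorem{theorem}[fact]{Theorem}
\newtheorem{lemma}[fact]{Lemma}
\newtheorem{proposition}[fact]{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Th}{\widehat{\mathcal{T}}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\mss}[1]{\textup{MSS}$(#1)$}
\newcommand{\Afix}{A_{\mathrm{fix}}}
\newcommand{\Asw}{A_{\mathrm{sw}}}
\newcommand{\Afree}{A_{\mathrm{free}}}

\title{A Sharp Threshold for Moments Subset Sum\\ in Characteristic Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Moments Subset Sum} problem asks whether a set of $N$ field elements has a subset of prescribed size whose first $d$ power sums take prescribed values. Gandikota, Ghazi and Grigorescu proved it NP-hard for $d\le c\log N/\log\log N$, and Wan and Zhang recently reached $d=N^{\alpha}$ for every $\alpha<1/2$.

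We determine how far this hardness extends when any finite field is allowed. For every fixed rational $0<\delta<1/2$, the problem with $d=\lfloor\delta N\rfloor$ is NP-complete over fields of characteristic two and size $\poly(N)$. The constant $1/2$ is optimal unless $\mathrm P=\mathrm{NP}$, since for $d\ge N/2$ the problem can be solved in polynomial time over every finite field. In each fixed odd characteristic $p$, we prove NP-completeness for $\delta<\max\{1/p,\ c\log\log p/\log^2p\}$, with $c>0$ an absolute constant.

The reductions are deterministic, and each is built from a single Prouhet-Tarry-Escott solution of constant size. They need small characteristic, and so they do not imply hardness of bounded distance decoding for Reed-Solomon codes.
\end{abstract}

\section{Introduction}

Recovering a set from its power sums is a basic task in algebraic coding theory. With a single power sum it is the Subset Sum problem, and with enough power sums it is linear algebra. We study where the change from hard to easy takes place.

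\begin{itemize}
\item[] {\bf Problem} \emph{Moments Subset Sum with parameter $d$} (\mss{d})
\item[] {\bf Input} An explicitly represented finite field $\F$, a set $A\subseteq\F$ of size $N$, an integer $k$, and targets $m_1,\dots,m_d\in\F$
\item[] {\bf Goal} Decide whether some $S\subseteq A$ has $|S|=k$ and $\sum_{a\in S}a^j=m_j$ for $1\le j\le d$
\end{itemize}

Gandikota, Ghazi and Grigorescu \cite{GGG} proved that \mss{d} is NP-hard for $d\le c\log N/\log\log N$, over fields of size $2^{\poly(N)}$. Their reduction attaches to each Boolean variable a solution of an inhomogeneous Prouhet-Tarry-Escott (PTE) system, that is, two sets whose power sums differ by prescribed amounts. They identified the size of these solutions as the obstacle to larger $d$. Wan and Zhang \cite{WZ} avoided explicit solutions and reached $d=N^{\alpha}$ for every fixed $\alpha<1/2$, over extension fields of subexponential size. To our knowledge this is the best previous bound over any field.

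\subsection{Contributions}

Our main result places the threshold at $d=N/2$. All reductions in this paper are deterministic, polynomial-time and many-one.

\begin{theorem}\label{thm:main}
\begin{enumerate}[(a)]
\item For every fixed rational $0<\delta<1/2$, \mss{\lfloor\delta N\rfloor} is NP-complete over fields of characteristic $2$ and size $\poly(N)$.
\item Over every finite field, \mss{d} with $d\ge N/2$ can be solved in deterministic polynomial time.
\end{enumerate}
\end{theorem}

Part (b) is a short consequence of the Guruswami-Sudan algorithm, and the contribution is part (a). A linear number of moments is also hard in every other fixed positive characteristic.

\begin{theorem}\label{thm:odd}
There is an absolute constant $c>0$ such that, for every fixed odd prime $p$ and every fixed rational
\[
0<\delta<\max\Big\{\frac1p,\ \frac{c\log\log p}{\log^2p}\Big\},
\]
\mss{\lfloor\delta N\rfloor} is NP-complete over fields of characteristic $p$ and size $\poly(N)$.
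\end{theorem}

The exponents in the field size and in the running time of the reductions depend on $p$ and $\delta$. Both hardness results come from one statement about PTE solutions of constant size. Throughout, $0^0=1$.

\begin{definition}
A \emph{seed of strength $\eta$} in $\F_q$ is a nonempty proper subset $H\subset\F_q$ such that $\sum_{x\in H}x^j=0$ for $0\le j<\eta$.
\end{definition}

Invertible affine maps send seeds to seeds of the same strength. Thus a seed and any different affine image of it solve the PTE system of degree $\eta-1$ over $\F_q$.

\begin{theorem}\label{thm:seed}
Fix a power $q\ge\max\{17,p^2\}$ of a prime $p$, and suppose that $\F_q$ contains a seed of strength $\eta\ge q/p-1$. Then for every fixed rational $0<\delta<\eta/(q-1)$, \mss{\lfloor\delta N\rfloor} is NP-complete over fields of characteristic $p$ and size $\poly(N)$.
\end{theorem}

These results have two limitations. First, \cite{GGG,WZ} go on to deduce hardness of bounded distance decoding for Reed-Solomon codes. That step uses Newton's identities and needs characteristic larger than $d$, so our theorems do not improve their decoding results. Second, we do not know whether Theorem~\ref{thm:odd} is tight for any odd $p$.

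\subsection{Proof Overview}

Two different solutions of an \mss{d} instance differ in more than $d$ elements. When $d=\delta N$, there is therefore room for only a constant number of disjoint gadgets, and we cannot give each variable its own. We use instead a family of solutions that forms an error-correcting code.

\paragraph{The solutions.} Let $Q$ be a large power of $q$, and let $\T$ be the code of polynomials of degree at most $(Q-1)/(q-1)$ that map $\F_Q$ into $\F_q$. We build a universe with one fiber of $q-1$ elements for each point $b$ of the projective line over $\F_Q$. A codeword $f$ selects from this fiber a copy of the seed scaled by $1/f(b)$, or nothing if $f(b)=0$. A degree count shows that the selected set has about $\eta Q$ vanishing moments. The universe has about $(q-1)Q$ elements, so the relative strength of the seed is preserved.

\paragraph{Decoding an arbitrary solution.} We place the universe using an element $z$ of large constant degree over $\F_Q$. The moment equations then hold for all conjugates of $z$ at once. This gives enough equations to recover a codeword of $\T$ from any solution.

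\paragraph{Embedding a graph.} The code $\T$ does not depend on the instance, so we must find the instance inside it. When $Q=n^{q-1}$, projective sublines over $\F_n$ support parity checks of $\T$. Given a bipartite graph of maximum degree three, we represent its vertices by points and its edges by sublines. The main technical step shows that these checks are the \emph{only} constraints on the union of the sublines.

For odd $p$, this lets us encode $p$-colorability. For $p=2$ the moment equations alone are a linear system over $\F_2$, so the hardness must come from the size of the subset. We pass to a double cover of the universe, on which this size counts the uncut edges of a graph.

\subsection{Related Work}

Guruswami and Vardy \cite{GV} proved that maximum-likelihood decoding of Reed-Solomon codes is NP-hard, which is the result extended in \cite{GGG,WZ}. Lai, Marino, Robinson and Wan \cite{LMRW} study \mss{d} for fixed $d$ and structured sets $A$. Aravind, Dewan, Gupta and Saha \cite{ADGS} prove hardness, under randomized reductions, of the related problem of finding a low-degree polynomial whose values lie in given lists.

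Over prime fields, Reed-Solomon codes can now be list decoded up to capacity \cite{BCPZZ,Jer,HKS}. Together with the reduction of \cite{GGG}, this solves \mss{\lfloor\delta N\rfloor} over prime fields in time polynomial in the field size. So our hardness results cannot hold over prime fields of polynomial size unless $\mathrm P=\mathrm{NP}$.

The code $\T$ is the one used by Guruswami and Rudra \cite{GR} to obtain superpolynomial lists in list recovery. Subfield-valued polynomials also underlie the list-size lower bounds of Alrabiah, Goyal and Guruswami \cite{AGG}. We use the description of $\T$ by multilinear forms in Frobenius conjugates, as in Couvreur and Duursma \cite{CD}. In that description sublines become rational normal curves, a classical fact of finite geometry (see \cite{Lun}). Proposition~\ref{prop:extend} is in the spirit of the work of Conca and Herzog \cite{CH} on products of ideals of linear forms, though we prove it directly.

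\section{Preliminaries}\label{sec:prelim}

The $j$-th \emph{moment} of a function $c$ on a finite subset of a field is $\sum_ac(a)a^j$. We identify sets with their indicator functions.

\begin{fact}\label{fact}
\begin{enumerate}[(i)]
\item A nonzero function whose moments $0,\dots,e-1$ vanish is nonzero at more than $e$ points.
\item If the moments $0,\dots,e-1$ of $c:\F_q\to\F_q$ vanish, where $e<q$, then $c$ is a polynomial of degree at most $q-1-e$.
\item If $W$ is a coset of a finite additive subgroup of a field, then every polynomial of degree less than $|W|-1$ sums to zero over $W$.
\end{enumerate}
\end{fact}

Part (i) follows from the Vandermonde determinant. Part (ii) follows from $c(X)=\sum_xc(x)(1-(X-x)^{q-1})$. Part (iii) follows from Lagrange interpolation, because $\prod_{w\in W}(X-w)$ has constant derivative.

\paragraph{Normalizing the seed.} Fix $p,q,\eta$ as in Theorem~\ref{thm:seed}, and let $H$ be a seed of strength $\eta$ of \emph{minimum size}. By Fact~\ref{fact}(i), $\eta<|H|\le q-1$. By Fact~\ref{fact}(iii), the complement of $H$ is then also a seed of strength $\eta$. Hence
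\[
\eta+1\le|H|\le q/2 .
\]
The derivative of $\prod_{x\in H}(X-x)$ is nonzero and has degree less than $q/2$, so it is nonzero at some point outside $H$. After translating that point to $0$ and scaling, we may assume that $0\notin H$ and $\sum_{x\in H}x^{-1}=1$. For $\gamma\in\F_q$, put $H_\gamma=\{\zeta\in\F_q^*:\gamma\zeta\in H\}$. Then $H_0=\emptyset$ and
\begin{equation}\label{eq:symbol}
\sum_{\zeta\in H_\gamma}\zeta^{q-2}=\gamma .
\end{equation}
If $p=2$, then necessarily $\eta=q/2-1$. In that case we take $H=\{x:\Tr_{\F_q/\F_2}(x)=1\}$, which meets all these conditions by Fact~\ref{fact}(iii) and Vieta's formulas.

\paragraph{The code $\T$.} For a positive integer $h$, set
\[
r=q-1,\qquad n=q^h,\qquad Q=n^r,\qquad D=\frac{Q-1}{q-1}=\sum_{j<rh}q^j .
\]
Let $\T$ be the set of $f\in\F_Q[X]$ with $\deg f\le D$ and $f(\F_Q)\subseteq\F_q$. Let $\Th$ be the $\F_Q$-span of the monomials $X^e$, $e<Q$, in which all base-$q$ digits of $e$ are $0$ or $1$. Modulo $X^Q-X$, taking $q$-th powers shifts the digits of exponents cyclically. It follows that
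\begin{equation}\label{eq:trace}
f\in\Th\quad\Longrightarrow\quad \Tr_{\F_Q/\F_q}\circ f\in\T .
\end{equation}
The shift fixes $D$, so the coefficient of $X^D$ in any $f\in\T$ lies in $\F_q$. We denote this coefficient by $f(\infty)$.

Let $\PP=\F_Q\cup\{\infty\}$. Put $\bar b=(b,1)$ for $b\in\F_Q$, and $\overline\infty=(1,0)$. The binary form $F(X,Y)=Y^Df(X/Y)$ then satisfies $F(\bar b)=f(b)$ for all $b\in\PP$.

\section{Reduction from Coloring to \mss{d}}\label{sec:reduction}

For odd $p$ we reduce from $p$-colorability of a graph $\Gamma$. For $p=2$ we reduce from $2$-colorability of a $3$-uniform hypergraph, and we let $\Gamma$ be the multigraph with one triangle for each hyperedge. Both problems are NP-complete \cite{GJ,Lov}. We assume that $\Gamma$ is nonempty and has no isolated vertices, and we orient its edges arbitrarily.

\paragraph{The graph $G$.} Replace each vertex $v$ of $\Gamma$ by a path on $2\deg v$ vertices, alternately called \emph{left} and \emph{right}. For each edge $(v,v')$ of $\Gamma$, add a \emph{test edge} from a left vertex on the path of $v$ to a right vertex on the path of $v'$, using no vertex twice. The resulting graph $G$ is simple and bipartite, with maximum degree at most three.

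Choose $h=O(\log|V(G)|)$ to be a multiple of $4$ with $h\ge4(\log_2|V(G)|+q+1)$. We also take $h$ larger than a suitable constant depending on $q$ and $\delta$. All fields below have size $\poly(|V(G)|)$, so they can be constructed and searched exhaustively.

\paragraph{The universe.} Let $\F=\F_Q(z)$ have degree $pq$ over $\F_Q$. Put $w_b=b+z$ for $b\in\F_Q$, and $w_\infty=1$. Define
\[
U_b=\{\zeta w_b^D:\zeta\in\F_q^*\},\qquad U=\bigcup_{b\in\PP}U_b,\qquad d_0=\eta(Q-1)+q-2 .
\]
The \emph{fibers} $U_b$ are disjoint. Indeed, if $U_b$ meets $U_{b'}$, then $(w_b/w_{b'})^{Q-1}=1$, so $w_b/w_{b'}\in\F_Q$ and $b=b'$. Hence $|U|=(q-1)(Q+1)$.

Call $c:U\to\F_p$ \emph{null} if its moments $0,\dots,d_0$ vanish. For $c:U\to\F_p$ and $f\in\T$, define
\[
\mu_i(b)=\sum_{\zeta\in\F_q^*}c(\zeta w_b^D)\,\zeta^i\in\F_q,\qquad\qquad S_f=\bigcup_{b\in\PP}H_{f(b)}\,w_b^D .
\]
The reduction uses four properties, which we verify in Section~\ref{sec:props}.

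\begin{description}
\item[Property (1):] For every $f\in\T$, the set $S_f$ is null.
\item[Property (2):] If $c$ is null, then $\mu_i(b)=0$ for all $b\in\PP$ and $0\le i<\eta$.
\item[Property (3):] If $c$ is null, then $\mu_{q-2}$ agrees on $\F_Q$ with a member of $\T$.
\item[Property (4):] One can compute in polynomial time a set $B\subseteq\F_Q$ and weights $\rho:B\to\F_q^*$ as follows. The set $B$ is the disjoint union of points $b_v$, for $v\in V(G)$, and sets $C_e$ of size $n-1$, for $e\in E(G)$. A function $\varphi:B\to\F_q$ extends to some $f\in\T$ if and only if
\begin{equation}\label{eq:check}
\sum_{b\in\{b_v,b_{v'}\}\cup C_e}\rho(b)\varphi(b)=0\qquad\text{for every edge $e=\{v,v'\}$ of $G$.}
\end{equation}
In that case $f$ can be chosen to be nonzero at exactly $Q-Q/q$ points of $\PP$.
\end{description}

For each test edge $e$, mark one point of $C_e$ as \emph{fixed} and $\max\{1,p-2\}$ other points as \emph{switches}. The remaining points of $\bigcup_{e\in E(G)}C_e$ are \emph{blank}. All other points of $\PP$, including the points $b_v$, are \emph{free}.

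The \emph{block} of a fixed point or switch $b$ is the set $H_{1/\rho(b)}w_b^D$. Let $\Afix$ be the union of the fixed blocks, $\Asw$ the union of the switch blocks, and $\Afree$ the union of the fibers over free points. Call $S$ \emph{admissible} if it is null and
\[
\Afix\subseteq S\subseteq\Afix\cup\Asw\cup\Afree .
\]
Call a set $\Sigma$ of switches \emph{consistent} if some $\chi:V(\Gamma)\to\F_p$ satisfies
\begin{equation}\label{eq:color}
\chi(v')-\chi(v)=1+|\Sigma\cap C_e|
\end{equation}
for every edge $(v,v')$ of $\Gamma$, where $e$ is the corresponding test edge.

\begin{lemma}[Main]\label{lem:main}
If $S$ is admissible, then $S\cap\Asw$ is the union of the blocks of a consistent set of switches. Conversely, every consistent set arises in this way from an admissible set of size $|H|(Q-Q/q)$.
\end{lemma}

\begin{proof}
Let $S$ be admissible and let $b$ be a switch. By Property (2), the set $\{\zeta:\zeta w_b^D\in S\}\subseteq H_{1/\rho(b)}$ is either empty or a seed of strength $\eta$. Since $H$ has minimum size, $S$ contains all or none of the block of $b$. Let $\Sigma$ be the set of switches whose blocks lie in $S$.

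Let $f\in\T$ be given by Property (3). By \eqref{eq:symbol}, $\rho(b)f(b)$ equals $1$ at the fixed points and on $\Sigma$, and equals $0$ at the other points of the sets $C_e$. Color each left vertex $v$ of $G$ by $\rho(b_v)f(b_v)$, and each right vertex $v$ by $-\rho(b_v)f(b_v)$. By \eqref{eq:check}, the color is constant on each path, and these constants satisfy \eqref{eq:color}. After subtracting a constant on each component of $\Gamma$, they lie in $\F_p$.

Conversely, let $\Sigma$ and $\chi$ satisfy \eqref{eq:color}. Let $\rho\varphi$ equal $\chi(v)$ at the left vertices on the path of $v$, and $-\chi(v)$ at its right vertices. Let it equal $1$ at the fixed points and on $\Sigma$, and $0$ elsewhere on $B$. Then \eqref{eq:check} holds, so Property (4) gives an extension $f$ with $Q-Q/q$ nonzero values. By Property (1), $S_f$ is the required admissible set.
\end{proof}

\subsection{The instance for odd $p$}

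Each test edge has $p-2$ switches, so the right side of \eqref{eq:color} ranges over exactly $\F_p^*$. Thus a consistent set exists if and only if $\Gamma$ is $p$-colorable. Take
\[
A=\Afree\cup\Asw,\qquad d=d_0,\qquad k=|H|(Q-Q/q)-|\Afix|,\qquad m_j=-\sum_{a\in\Afix}a^j .
\]
Since $p$ divides $|H|$, a set $S'\subseteq A$ solves this instance if and only if $S'\cup\Afix$ is admissible and has size $|H|(Q-Q/q)$. By Lemma~\ref{lem:main}, such a set exists if and only if $\Gamma$ is $p$-colorable.

\subsection{The instance for $p=2$}

Each test edge now has one switch, and \eqref{eq:color} says that this switch lies in $\Sigma$ exactly when $\chi(v)=\chi(v')$. A $2$-colored triangle has three monochromatic edges if its vertices have the same color, and one otherwise. So a hypergraph with $t$ hyperedges is $2$-colorable if and only if there is a consistent set of size exactly $t$.

It remains to make the size of a solution depend only on $|\Sigma|$. Pick $a_*$ in a fiber over a blank point. Pick $\theta\in\F$ such that the function $\tau(a)=\Tr_{\F/\F_2}(\theta a)$ has $\tau(a_*)=1$. Let $\F'$ be the quadratic extension of $\F$. For $a\in U$, let $\alpha_a$ and $\alpha_a+1$ be the roots of $X^2+X=\theta a$ in $\F'$. For $Y\subseteq U$, write
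\[
Y^+=\{\alpha_a:a\in Y\},\qquad Y^\pm=\{\alpha_a,\alpha_a+1:a\in Y\}.
\]

\begin{lemma}\label{lem:double}
A subset of $(U\setminus\{a_*\})^\pm$ has vanishing moments $0,\dots,2d_0+1$ if and only if it equals $S^\pm$ for a null set $S$.
\end{lemma}

\begin{proof}
Let $c'$ be the indicator function of the subset. Put $c(a)=c'(\alpha_a+1)$ and $\Delta(a)=c'(\alpha_a)+c'(\alpha_a+1)$. The polynomials $(X^2+X)^j$ and $X(X^2+X)^j$ with $0\le j\le d_0$ form a basis of the polynomials of degree at most $2d_0+1$. So the moment conditions are equivalent to
\begin{equation}\label{eq:double}
\sum_{a\in U}\Delta(a)a^j=0,\qquad\sum_{a\in U}\big(\Delta(a)\alpha_a+c(a)\big)a^j=0\qquad(0\le j\le d_0).
\end{equation}
It suffices to show that \eqref{eq:double} forces $\Delta=0$. The nontrivial automorphism of $\F'$ over $\F$ sends $\alpha_a$ to $\alpha_a+\tau(a)$. Applying it to the second equation and subtracting shows that $\Delta\tau$ is null. Hence $\Delta(1+\tau)$ is null too.

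Let $f_0(b)=\Tr_{\F/\F_q}(\theta w_b^D)$. Expand $w_b^D=\prod_{j<rh}(b^{q^j}+z^{q^j})$, take the trace to $\F_Q$, and apply \eqref{eq:trace}. This shows that $f_0\in\T$, and that its coefficient of $X^D$ is $\Tr_{\F/\F_q}(\theta)$, in agreement with the formula at $b=\infty$. By our choice of $H$, the function $\tau$ on $U$ is the indicator of $S_{f_0}$. So $\tau$ is null, by Property (1). Also $f_0\ne0$, so $f_0$ has at most $D$ zeros on $\PP$.

If $f_0(b)\ne0$, then $1+\tau$ is nonzero at only $q/2-1=\eta$ points of $U_b$. By Property (2) and Fact~\ref{fact}(i), $\Delta(1+\tau)$ vanishes on such a fiber. Its support therefore has at most $D(q-1)\le d_0$ points, and so it vanishes everywhere.

Thus $\Delta$ and $\Delta+\tau$ are null functions whose supports partition $S_{f_0}$. Since $|S_{f_0}|\le(Q+1)q/2<2d_0$, one of them is zero by Fact~\ref{fact}(i). The second is nonzero at $a_*$, so $\Delta=0$.
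\end{proof}

Let $S_0=\Afree^+\cup\Afix^\pm$. Our instance over $\F'$ is
\[
A=(\Afree\cup\Asw)^\pm,\qquad d=2d_0+1,\qquad k=|\Afree|+2|H|t,\qquad m_j=\sum_{\alpha\in S_0}\alpha^j .
\]
Note that $k\equiv|S_0|\pmod2$. By Lemma~\ref{lem:double}, a set $S'\subseteq A$ has the target moments and has size congruent to $k$ modulo $2$ if and only if $S'=S_0\mathbin\triangle S^\pm$ for an admissible $S$. Such an $S'$ contains one element above each point of $\Afree$, two above each point of $S\cap\Asw$, and nothing else. Its size is therefore $|\Afree|+2|H||\Sigma|$, where $\Sigma$ is the consistent set from Lemma~\ref{lem:main}. So the instance is solvable if and only if the hypergraph is $2$-colorable.

\subsection{Adjusting the number of elements}

\begin{proof}[Proof of Theorem~\ref{thm:seed}]
Membership in NP is clear. Let $U_*=U$ for odd $p$, and $U_*=U^\pm$ for $p=2$. In both cases $d/|U_*|\to\eta/(q-1)>\delta$ as $h\to\infty$. So $N=\lceil d/\delta\rceil$ satisfies $N\ge|U_*|\ge|A|$ and $\lfloor\delta N\rfloor=d$. Also $N=\Theta(Q)$, so the field has size $\poly(N)$.

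We add $N-|A|$ dummy elements to $A$, one at a time. Each is chosen so that its vector $(a,a^2,\dots,a^d)$ lies outside the $\F_p$-span of the vectors of $U_*$ and of the earlier dummies. The target vector lies in the span of the vectors of $U_*$, so no solution can use a dummy.

To see that dummies can be found, let $Y$ be the set of nonzero field elements whose vectors lie in the current span. This span has at most $p^{2N}$ elements. Any $d$ of the vectors are linearly independent, so subsets of $Y$ of size $e=\lfloor d/2\rfloor$ have distinct vector sums. Thus $\binom{|Y|}{e}\le p^{2N}$, which gives $|Y|\le e\,p^{2N/e}=O(Q)$. The field has at least $Q^{pq}$ elements. So a suitable dummy exists, and exhaustive search with Gaussian elimination finds it.
\end{proof}

\section{Verifying Properties (1), (2), (3), (4)}\label{sec:props}

Let $\ell_\nu(X,Y)=X+z^{Q^\nu}Y$ for $0\le\nu<pq$. These forms are pairwise independent, none vanishes at any $\bar b$, and
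\[
\ell_0(\bar b)=w_b,\qquad \ell_1(\bar b)=w_b^Q .
\]

\subsection{Proof of Property (1)}

By Fact~\ref{fact}(ii), the indicator of $H$ is a polynomial $g$ of degree at most $q-1-\eta$, and $g(0)=0$. Let $F(X,Y)=Y^Df(X/Y)$. Let $W=\ell_0(\F_Q^2)$, an additive group of size $Q^2$.

Each nonzero $(X,Y)\in\F_Q^2$ is uniquely of the form $\kappa\bar b$ with $\kappa\in\F_Q^*$. For $w=\ell_0(X,Y)$, we then have $w^D=\kappa^Dw_b^D$ and $F(X,Y)=\kappa^Df(b)$. The map $\kappa\mapsto\kappa^D$ is $D$-to-one onto $\F_q^*$, and $D\equiv1\pmod p$. Therefore
\[
\sum_{a\in S_f}a^j=\sum_{w\in W}g\big(F(X,Y)\big)\,w^{Dj}.
\]
On $W$, both $X$ and $Y$ are fixed $\F$-linear combinations of $w$ and $w^Q$. So for $j\le d_0$ the summand is a polynomial in $w$ of degree at most
\[
D\big((q-1-\eta)Q+d_0\big)<D(q-1)(Q+1)=Q^2-1 .
\]
The sum vanishes by Fact~\ref{fact}(iii). \qed

\subsection{Proof of Properties (2) and (3)}

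Let $c$ be null and let $0\le i\le q-2$. For $0\le l\le\eta D$ we have $i+(q-1)l\le d_0$. The moment of this order is
\[
\sum_{b\in\PP}\mu_i(b)\,\ell_0(\bar b)^{iD-l}\,\ell_1(\bar b)^{l}=0 .
\]
The forms $\ell_0^{\eta D-l}\ell_1^l$ are a basis of the binary forms of degree $\eta D$ over $\F$. Hence, for $\nu=0$,
\begin{equation}\label{eq:conj}
\sum_{b\in\PP}\mu_i(b)\,\ell_\nu(\bar b)^{(i-\eta)D}\,\Phi(\bar b)=0\qquad\text{for every form $\Phi$ of degree $\eta D$.}
\end{equation}
The automorphisms of $\F$ over $\F_Q$ fix $\mu_i(b)$ and $\bar b$, so \eqref{eq:conj} holds for every $\nu$.

\paragraph{Property (2).} Let $i<\eta$. Taking $\Phi=\ell_\nu^{(\eta-i-1)D}\Phi'$ in \eqref{eq:conj} shows that $\mu_i$ is orthogonal to $\Phi'/\ell_\nu^D$ for every form $\Phi'$ of degree $(i+1)D$. By partial fractions, every quotient
\[
\Phi''\big/(\ell_0\ell_1\cdots\ell_{q-1})^D,\qquad\text{with $\Phi''$ a form of degree }(i+q)D,
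\]
is a sum of such functions. Since $(i+q)D\ge Q$, we can choose $\Phi''$ to vanish at all of the $Q+1$ points $\bar b$ except any one. So $\mu_i=0$.

\paragraph{Property (3).} By \eqref{eq:conj}, $\mu_{q-2}$ is orthogonal to every form of degree $(q-2)D$ that is divisible by some $\ell_\nu^{(q-2-\eta)D}$. We show that these forms span all forms of degree $(q-2)D$.

Put $R=Q/(pq)$, which is a power of $p$, and $E=(p-1)q-1$. Using $\eta\ge q/p-1$ and $D\le Q/p$, we get
\[
(q-2-\eta)D<Q\Big(1-\frac1p-\frac1{p(q-1)}\Big)<RE,\qquad
(q-2)D-RE=\frac Qp-D+R-1\ge R-1 .
\]
By the first chain of inequalities, the span contains all multiples of degree $(q-2)D$ of
\[
\ell_\nu^{RE}=\big(X^R+z^{Q^\nu R}\,Y^R\big)^E .
\]
The base-$p$ digits of $E$ are $p-2,p-1,\dots,p-1$, so by Lucas' theorem $\binom El\not\equiv0\pmod p$ for $0\le l\le E$. There are $pq>E$ distinct elements $z^{Q^\nu R}$. By the Vandermonde determinant, the forms $\ell_\nu^{RE}$ therefore span all the monomials $X^{Rl}Y^{R(E-l)}$. Since $(q-2)D-RE\ge R-1$, every monomial of degree $(q-2)D$ is a multiple of one of these. This proves the spanning claim.

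Now $(q-2)D=Q-1-D$. Using the monomials divisible by $Y$, we obtain $\sum_{b\in\F_Q}\mu_{q-2}(b)b^j=0$ for $0\le j<Q-1-D$. By Fact~\ref{fact}(ii) over $\F_Q$, the $\F_q$-valued function $\mu_{q-2}$ has degree at most $D$. \qed

\subsection{Proof of Property (4)}

Fix $\lambda\in\F_Q$ of degree $r\ge16$ over $\F_n$, and let $\lambda_a=\lambda^{n^a}$ for $0\le a<r$. In the variables $u=(u_0,\dots,u_5)$, $s$ and $t$, define the linear forms
\[
L_a=u_0+\lambda_a^3u_1+\lambda_a^6u_2+\lambda_a^9u_3+\lambda_a^{12}(u_4-\lambda_au_5),\qquad M_a=t-\lambda_as .
\]
Let $\mathcal V$ be the $\F_Q$-span of the $2^r$ products that take one factor from each pair $\{L_a,M_a\}$. Write $L=L_0$ and $M=M_0$.

At a point of $\F_n^8$ with $(s,t)\ne0$, we have $M\ne0$, $L^{q^{ah+i}}=L_a^{q^i}$ and $M^{q^{ah+i}}=M_a^{q^i}$. Hence, as spaces of functions on these points,
\begin{equation}\label{eq:tensor}
\big\{M^Df(L/M):f\in\Th\big\}=\operatorname{span}_{\F_Q}\Big\{\prod_{i<h}\Phi_i^{q^i}:\Phi_0,\dots,\Phi_{h-1}\in\mathcal V\Big\}.
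\end{equation}
We call the indices $0\le i<h$ \emph{levels}. For $x,y\in\F_n^*$ and $\beta\in\F_q$, let $\sigma_{x,y,\beta}$ be the substitution
\[
u=(ys,\ y^2s,\ xt,\ x^2t,\ \beta t,\ \beta s).
\]
We need two propositions, which are proved in Section~\ref{sec:helpers}.

\begin{proposition}\label{prop:labels}
One can compute in polynomial time a set $Z\subseteq\F_n^*$ of size $|V(G)|$ with the following property. For every set $I$ of at least $h/2-q$ levels, every function $Z\to\F_n$ is given by a multilinear polynomial in $(X^{q^i})_{i\in I}$.
\end{proposition}

\begin{proposition}\label{prop:extend}
Let $x,y\in\F_n^*$, and let $\psi(s,t)$ be a form of degree $r-1$ over $\F_Q$. There is a form $\Psi(u,s,t)$ that becomes $\psi$ under $\sigma_{x,y,0}$, and such that $\Psi\Lambda\in\mathcal V$ for every linear form $\Lambda(u,s,t)$.
\end{proposition}

\paragraph{The sublines.} Identify the vertices of $G$ with the elements of $Z$. For an edge $e$ with left end $y$ and right end $x$, let $\xi_e(s:t)\in\F_Q$ be the value of $L/M$ under $\sigma_{x,y,0}$. Here $(s:t)$ ranges over the projective line over $\F_n$. Under $\sigma_{x,y,\beta}$ the value is $\xi_e+\beta\omega$, where $\omega=\lambda^{12}$.

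The point $\xi_e(1:0)$ depends only on $y$, and we call it $b_y$. Likewise $b_x=\xi_e(0:1)$ depends only on $x$. Let $C_e=\{\xi_e(1:t):t\in\F_n^*\}$.

For a function $f$ on $\F_Q$, put $f_{e,\beta}(s,t)=M^Df(\xi_e+\beta\omega)$. If $f\in\Th$, then by \eqref{eq:tensor} this is a form in $s,t$ of degree $r\sum_{i<h}q^i=n-1$. Such a form is a function on the projective line over $\F_n$. Its values sum to zero, as one checks on each monomial. Moreover, the monomials $s^{n-1-J}t^J$ with $0<J<n-1$ span all functions that sum to zero and vanish at $(1:0)$ and $(0:1)$.

This applies to every $f\in\T$, because $\T\subseteq\Th$. Indeed, the exponents occurring in $f\in\T$ are closed under cyclic shifts of digits and are at most $D$, so none has a digit larger than $1$.

Call a family $(\varphi_e)$ of $\F_q$-valued functions on the projective line over $\F_n$ \emph{compatible} if each sums to zero, and functions of edges with a common vertex agree at that vertex. We have shown that $(f_{e,0})$ is compatible for every $f\in\T$. The next lemma gives a converse.

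\begin{lemma}\label{lem:interp}
For every compatible family $(\varphi_e)$, there is $f\in\T$ with $f_{e,0}=\varphi_e$ and $f_{e,\beta}=0$ for all edges $e$ and all $\beta\ne0$.
\end{lemma}

\begin{proof}
\emph{Step 1: one monomial on one edge.} Fix an edge $e$ with left end $y$ and right end $x$, and fix $0<J<n-1$. We find $f\in\Th$ such that $f_{e,0}=s^{n-1-J}t^J$ and all other $f_{e',\beta}$ are zero.

Let $J_i$ be the base-$q$ digits of $J$, and let $\pi_i=s^{r-J_i}t^{J_i}$. Then $s^{n-1-J}t^J=\prod_i\pi_i^{q^i}$. Each $\pi_i$ is divisible by $s$ or by $t$. Suppose that at least $h/2$ of them are divisible by $s$. The other case is the same after exchanging $(s,u_0,u_1,u_5,y)$ with $(t,u_2,u_3,u_4,x)$.

Since $J>0$, there is a level $i_0$ with $t\mid\pi_{i_0}$. Among the other levels with $s\mid\pi_i$, reserve one level $i_\gamma$ for each $\gamma\in\F_q^*$, and let $I$ consist of the rest. Then $|I|\ge h/2-q$. Write $\pi_i=\psi_is$ at the reserved levels and on $I$, and $\pi_i=\psi_it$ at all other levels. Let $\Psi_i$ extend $\psi_i$ as in Proposition~\ref{prop:extend}.

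For any linear forms $\Lambda_i$, the product $\prod_i(\Psi_i\Lambda_i)^{q^i}$ lies in the space \eqref{eq:tensor}. We choose these forms as follows, and record the effect of a substitution $\sigma_{x',y',\beta}$.
\begin{itemize}
\item On $I$, take a linear combination of the choices $\Lambda_i\in\{s,u_0\}$. By Proposition~\ref{prop:labels}, we can make the combination of the products $\prod_{i\in I}\Lambda_i^{q^i}$ become $P(y')\prod_{i\in I}s^{q^i}$, where $P$ is the indicator of $y$ on $Z$.
\item At $i_0$, take $\Lambda_{i_0}=c_0t+c_1u_2+c_2u_3$. It becomes $(c_0+c_1x'+c_2x'^2)\,t$. Choose the quadratic to be $1$ at $x$ and $0$ at the other neighbors of $y$, of which there are at most two.
\item At $i_\gamma$, take $\Lambda_{i_\gamma}=s-u_5/\gamma$. It becomes $(1-\beta/\gamma)\,s$.
\item At each remaining level, take $\Lambda_i=t$.
\end{itemize}
The resulting function becomes $\prod_i\pi_i^{q^i}$ under $\sigma_{x,y,0}$. It becomes zero for every other pair consisting of an edge and a value of $\beta$.

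\emph{Step 2: one vertex.} For a left vertex $y$, choose an edge at $y$ and repeat Step 1 with $J=0$ and no level $i_0$. This gives $f\in\Th$ with $f_{e',\beta}=0$ unless $\beta=0$ and $y\in e'$. The functions $f_{e',0}$ have value $1$ at $y$. They are divisible by $s$, so they vanish at every right vertex. Right vertices are handled symmetrically.

\emph{Step 3.} Use Step 2 to match $(\varphi_e)$ at all vertices. On each edge, the remaining difference sums to zero and vanishes at both ends, so Step 1 corrects it. This gives $\hat f\in\Th$ with the required values. Since $M^D\in\F_q^*$, the prescribed values of $\hat f$ lie in $\F_q$. Choose $\alpha$ with $\Tr_{\F_Q/\F_q}(\alpha)=1$. Then $f=\Tr_{\F_Q/\F_q}(\alpha\hat f)$ takes the same prescribed values, and it lies in $\T$ by \eqref{eq:trace}.
\end{proof}

We now finish the proof of Property (4). Consider two different pairs $(e,(s:t))$ that do not represent the same vertex. Some compatible family is nonzero at the first and zero at the second, because the sum on each edge can be corrected at a spare point. By Lemma~\ref{lem:interp}, the two pairs give different points of $\F_Q$. So the union defining $B$ is disjoint, and $|C_e|=n-1$.

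Set $\rho(\xi_e(s:t))=(t-\lambda s)^D\in\F_q^*$. This is well defined on the projective line, by the case $f=1$ above. Condition \eqref{eq:check} says exactly that $\rho\varphi$ is a compatible family. Hence it is necessary and sufficient for $\varphi$ to extend.

To control the number of nonzero values, let $f_1(b)=\Tr_{\F_Q/\F_q}(\alpha b/\omega)$, which lies in $\T$. Apply Lemma~\ref{lem:interp} to $\rho(\varphi-f_1)$ to get $f_2\in\T$, and put
\[
f(X)=f_1(X)+\sum_{\beta\in\F_q}f_2(X+\beta\omega).
\]
Then $f\in\T$ extends $\varphi$. We have $f(\infty)=0$, because $\deg f_1<D$ and the $q$ summands have the same coefficient of $X^D$. Finally, $f(b+\beta\omega)=f(b)+\beta$ for $\beta\in\F_q$, so $f$ has exactly $Q/q$ zeros in $\F_Q$. \qed

\section{Proofs of the Helper Propositions \ref{prop:labels} and \ref{prop:extend}}\label{sec:helpers}

\begin{proof}[Proof of Proposition~\ref{prop:labels}]
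Let $w=h/4-q-1$, so that $2^w\ge|V(G)|$. We start from the empty set and add one element at a time. Suppose that $Z$ has the stated interpolation property and $|Z|<|V(G)|$.

For each $I$, linear algebra gives a nonzero multilinear polynomial $P_I$ that uses only the $w$ lowest levels of $I$ and vanishes on $Z$. These levels are less than $h/2+q+w=3h/4-1$. So $P_I$ is a nonzero univariate polynomial of degree less than $q^{3h/4-1}$.

There are at most $2^h\le q^{h/4}$ sets $I$, so together the $P_I$ have fewer than $q^{h-1}$ roots. Add to $Z$ an element of $\F_n^*$ that is not one of these roots. Each $P_I$ separates it from the earlier elements, so the interpolation property is preserved. The whole procedure takes time $\poly(n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extend}]
We look for linear forms $g_a(u)$, $0\le a<r$, such that
\begin{equation}\label{eq:syz}
\sum_aL_ag_a=0,\qquad\sum_a\lambda_aL_ag_a=0,
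\end{equation}
and we set
\[
\Psi=s^{-2}\sum_aL_ag_a\prod_{b\ne a}M_b .
\]

\emph{Every such $\Psi$ is a form with $\Psi\Lambda\in\mathcal V$.} Fix an index $c$. The forms $L_a$ with $a\ne c$ span all linear forms in $u$. Otherwise a nonzero common zero would give a nonzero polynomial of degree at most $13$ with $r-1\ge15$ roots.

By \eqref{eq:syz}, the forms $g'_a=(\lambda_a-\lambda_c)g_a$ satisfy $\sum_{a\ne c}L_ag'_a=0$. We claim that $g'_a=\sum_{b\ne c}\kappa_{ab}L_b$ for an alternating matrix $(\kappa_{ab})$. To see this, choose a basis among the $L_a$ with $a\ne c$. Subtract multiples of the trivial relations $L_aL_b-L_bL_a=0$ until only basis indices remain. A relation $\sum\kappa_{ab}L_aL_b=0$ among independent forms has an alternating matrix, which proves the claim.

Using $M_b-M_a=(\lambda_a-\lambda_b)s$ twice, we obtain
\[
M_c\sum_a\frac{L_ag_a}{M_a}
=s\sum_{a\ne c}\frac{L_ag'_a}{M_a}
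=s^2\sum_{\substack{a<b\\a,b\ne c}}\kappa_{ab}(\lambda_a-\lambda_b)\frac{L_aL_b}{M_aM_b}.
\]
Thus $\Psi$ is a linear combination of the products $L_aL_b\prod_{j\notin\{a,b,c\}}M_j$. So it is a form of degree $r-1$, and both $\Psi L_c$ and $\Psi M_c$ lie in $\mathcal V$. As $c$ varies, the forms $L_c$ and $M_c$ span all linear forms in $(u,s,t)$.

\emph{The restriction of $\Psi$ can be prescribed.} Let $u(T)=(y,y^2,xT,x^2T,0,0)$. Under $\sigma_{x,y,0}$, the value of $\Psi$ at $(s,t)=(1,\lambda_a)$ is
\[
g_a\big(u(\lambda_a)\big)\cdot\big(y+y^2\lambda_a^3+x\lambda_a^7+x^2\lambda_a^{10}\big)\cdot\prod_{b\ne a}(\lambda_a-\lambda_b).
\]
The last two factors are nonzero, since $\lambda_a$ has degree $r>10$ over $\F_n$. A binary form of degree $r-1$ is determined by its values at these $r$ points. So it suffices to show that $(g_a(u(\lambda_a)))_a$ ranges over all of $\F_Q^r$ subject to \eqref{eq:syz}.

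Suppose that it does not. By duality, there are a nonzero vector $(\theta_a)$ and linear functionals $K,K'$ on the quadratic forms in $u$ such that, for all linear forms $g_a$,
\[
\sum_a\theta_a\,g_a\big(u(\lambda_a)\big)=K\Big(\sum_aL_ag_a\Big)+K'\Big(\sum_a\lambda_aL_ag_a\Big).
\]
The matrices $K_{ij}=K(u_iu_j)$ and $K'_{ij}=K'(u_iu_j)$ are symmetric. Let $(e_0,\dots,e_5)=(1,T^3,T^6,T^9,T^{12},-T^{13})$, and define
\[
P_j(T)=\sum_{i=0}^5e_i\cdot(K_{ij}+TK'_{ij})\qquad(0\le j\le5).
\]
Taking $g_a=u_j$ for a single $a$, and all other forms zero, gives $\theta_au_j(\lambda_a)=P_j(\lambda_a)$. So the polynomial $yP_j(T)-u_j(T)P_0(T)$ vanishes at every $\lambda_a$. Its degree is at most $15<r$, and therefore
\begin{equation}\label{eq:ident}
yP_j(T)=u_j(T)P_0(T)\qquad(0\le j\le5).
\end{equation}
For $j=2$ this reads $yP_2=xTP_0$. Comparing the coefficients of $T^2$, $T^8$ and $T$ gives, respectively,
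\[
K'_{00}=0,\qquad K'_{20}=0,\qquad xK_{00}=yK'_{02}=0 .
\]
Thus $T^2$ divides $P_0$, and by \eqref{eq:ident} it divides every $P_j$. This means that $K_{0j}=K'_{0j}=0$ for all $j$. By symmetry, $P_0=0$. Then $\theta_ay=P_0(\lambda_a)=0$ for all $a$, a contradiction.
\end{proof}

\section{Existence of Seeds}\label{sec:seeds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and Theorem~\ref{thm:odd}]
By Fact~\ref{fact}(iii), the set $\{x\in\F_q:\Tr_{\F_q/\F_p}(x)=1\}$ is a seed of strength $q/p-1$. Since $(q/p-1)/(q-1)\to1/p$ as $q\to\infty$, Theorem~\ref{thm:seed} gives NP-completeness for every $\delta<1/p$. This proves Theorem~\ref{thm:main}(a). If $c$ is small enough, it also proves Theorem~\ref{thm:odd} for all $p$ below any given bound.

Now let $p$ be large. Let $a_1<\dots<a_u$ be the first $u$ primes, where $u$ is least such that $\Pi=a_1\cdots a_u\ge p$. By Chebyshev's estimates, $a_u=O(\log p)$ and $u=O(\log p/\log\log p)$. In particular $2ua_u<p$, so $p$ does not divide $2u\Pi$. Choose a power $q\ge p^2$ of $p$ with $q\equiv1\pmod{2u\Pi}$.

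Choose a multiple $y$ of $p$ with $u\Pi\le y<(u+1)\Pi$. By the Chinese remainder theorem,
\[
\frac y\Pi=c_0+\sum_{i=1}^u\frac{c_i}{a_i}
\]
for integers $0\le c_i<a_i$ and an integer $c_0$. The bounds on $y$ give $1\le c_0\le u$.

Split $\F_q^*$ into the cosets of its subgroup of index $2u$. For $1\le i\le u$, take from the $i$-th coset $c_i$ cosets of the subgroup of index $2ua_i$. Take also $c_0$ of the other $u$ cosets in full. The union $H$ of these sets is nonempty and proper. Its size is $y(q-1)/(2u\Pi)$, a multiple of $p$, so its zeroth moment vanishes.

A coset of a multiplicative subgroup of order $e$ has vanishing moments $1,\dots,e-1$. Hence $H$ is a seed of strength $\eta=(q-1)/(2ua_u)\ge q/p-1$. Theorem~\ref{thm:seed} now applies to every $\delta<1/(2ua_u)$, and $1/(2ua_u)=\Omega(\log\log p/\log^2p)$.
\end{proof}

\section{An Algorithm for $d\ge N/2$}

We use the algorithm of Guruswami and Sudan \cite{GS} in the following form. Suppose that we are given $N'$ distinct points of $\F^2$, whose first coordinates may repeat, and integers $K\ge0$ and $t>\sqrt{KN'}$. Then all polynomials of degree at most $K$ through at least $t$ of the points can be listed using $\poly(N')$ field operations and calls to univariate root finding (see also \cite{RR}). In characteristic $p$, root finding takes deterministic time polynomial in the degree, $p$ and $\log|\F|$ \cite{Ber}.

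\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In each case we list polynomially many candidates for $S$ and check them directly. Put $m_0=k$, and consider the linear system
\[
\sum_{a\in A}y_aa^j=m_j\qquad(0\le j\le d).
\]
If $d\ge N-1$, it has at most one solution, which we compute. So assume that $d\le N-2$.

Suppose that the characteristic exceeds $d$. By passing to complements, we may assume that $k\le N/2\le d$. Newton's identities then determine $\prod_{a\in S}(X-a)$, and we find its roots in $A$ by evaluation.

Otherwise the characteristic is less than $N$. Let $(y_a)$ be one solution of the linear system, and let $P=\prod_{a\in A}(X-a)$. The solutions are exactly the vectors $(y_a+f(a)/P'(a))_{a\in A}$ with $\deg f\le N-d-2$. If such a vector has all entries in $\{0,1\}$, then $f$ passes through $N$ of the $2N$ points
\[
\big(a,\ (\epsilon-y_a)P'(a)\big),\qquad a\in A,\ \epsilon\in\{0,1\}.
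\]
Since $N^2>2N(N-d-2)$, the Guruswami-Sudan algorithm lists all such $f$.
\end{proof}

\section{Conclusion}

In characteristic two, and hence over finite fields as a whole, the threshold for Moments Subset Sum is $d/N=1/2$. We leave open the threshold in a fixed odd characteristic. By Theorem~\ref{thm:seed}, a single seed of greater relative strength would improve our bound there. It would also be interesting to replace power sums by elementary symmetric functions in Theorem~\ref{thm:main}(a). Through the reduction of \cite{GGG}, this would make Reed-Solomon decoding NP-hard at a linear distance below the covering radius.

\end{document}
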